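# HOW MUCH CAN A NEW TASK GIVE BACK? EXACT LIMITS OF BACKWARD TRANSFER IN SPCA-BASED CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With optimized labels, the SPCA-based continual learner of Yang, Tiomoko and Wang never forgets: each new task can only raise the accuracy on the old ones. We ask how large these gains can be, and which patterns they can form. For isotropic Gaussian classes, the possible matrices of gains are exactly the entrywise squares of invertible triangular contractions. A new task therefore distributes at most one unit of gain among all old tasks, and an old task receives at most one unit in its lifetime. These two budgets are the only constraints up to a factor 4, which is optimal. We also find the sharp bound on the average forgetting metric. We then leave SPCA and show that the same budgets bind the Bayes-optimal learner under every log-concave prior on the tasks. For arbitrary priors with bounded signal strength they can fail, and we determine the largest possible gain exactly in large dimension $d$. Its formula involves the capacity and the dispersion of the Gaussian channel. In particular, one new task can improve the average old task by a fixed amount only while the number of tasks is $O(d)$.

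## 1 INTRODUCTION

**Backward transfer.** A continual learner is usually evaluated through a triangular table, whose entry $(t,\tau)$ is its accuracy on task $\tau$ after $t$ tasks (Lopez-Paz & Ranzato, 2017). A column that decreases shows *forgetting*, and one that increases shows *backward transfer*. Yang et al. (2023) introduced OSCL, which classifies with an optimized linear combination of stored class means. They proved that the columns of its theoretical table never decrease.

**The question.** Their Table 1 shows a second regularity, which their theorem does not explain. On Permuted MNIST the average gain of an old task shrinks as tasks accumulate. The total gain, however, stays between 0.75 and 2 accuracy points while the number of old tasks grows from one to nine (Section 5.2). The old tasks behave as if they shared a fixed budget. *Is there such a budget? Which tables can OSCL produce, and what changes for the best possible learner?*

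**State of the art.** Theories of backward transfer give conditions under which one task helps another, or compute the error of a given algorithm on a given sequence. We know of no description of the set of possible tables, and of no sharp limit on the help that one task can give to many.

**Contributions of the paper.**

- We characterize the tables of OSCL. Row and column budgets describe its gains up to the optimal factor 4 (Theorem 1).
- We find the largest total improvement of the classification margins (Theorem 2). This gives sharp bounds on the average forgetting metric (Corollary 1).
- For Bayes-optimal learners with log-concave priors, the budgets hold at every sample size, and they are the only constraints up to closure (Theorem 3).
- Over all priors with bounded signal strength, we find the largest total gain up to a factor $1+o(1)$, uniformly in the number of tasks (Theorem 4).

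**Outlines.** Section 2 discusses earlier work and Section 3 defines the transfer matrix. Section 4 states the theorems, and Section 5 applies them to the forgetting metric. Complete proofs are in the appendix.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\circ$ is the entrywise product, and $\preceq$ is the semidefinite order. The $e_i$ are the canonical vectors. $Q$ is the standard normal upper tail, and $\phi$ is the standard normal density in any dimension. Logarithms are natural.

## 2 RELATED WORKS

### 2.1 Continual learning

Lin et al. (2022) give conditions on two tasks for positive backward transfer. Lin et al. (2023) compute expected forgetting in overparameterized regression. Wang et al. (2026) bound the transfer within a pair of tasks through a divergence between them. Our bounds concern all old tasks together and make no assumption on task similarity.

The optimal SPCA labels for isotropic data are due to Tiomoko et al. (2021). Nguyen & Couillet (2023) argue by the cavity method that these labels are asymptotically Bayes optimal.

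### 2.2 Leverage scores and signings

The deficits of OSCL defined below turn out to be ridge leverage scores (Alaoui & Mahoney, 2015). When a point is added, each score decreases and their sum increases (Calandriello et al., 2017, Lemma 1). Once this identification is made, the two budget inequalities for OSCL follow from that lemma. What is new in Theorem 1 is the exact description and the sharp converse. For the converse we apply, with weights, the signing argument by which Marcus et al. (2015a;b) construct Ramanujan graphs.

### 2.3 On estimation in Gaussian noise

Theorem 3 combines the inequality of Brascamp & Lieb (1976) with the covariance identity behind stochastic localization (Eldan, 2013).

For code-like priors, the minimum mean square error (MMSE) can collapse abruptly (Merhav et al., 2010). Dytso et al. (2018) obtain the scale $N^{-1/2}$ for the window of signal-to-noise ratios in which this happens in dimension $N$. Information bounds of Pinsker type (Xu & Raginsky, 2022) limit the value of extra observations, but in our setting they do not decay with the number of tasks. Theorem 4 gives the exact extremal value. Its lower bound uses standard random coding on the sphere, as in Polyanskiy et al. (2010). The main point is the upper bound: no prior does better.

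## 3 PRELIMINARIES

### 3.1 Continual learning framework

We use the symmetric model of the synthetic experiments of Yang et al. (2023), with arbitrary means. The task identity is known at test time.

**Assumption 1 (Isotropic Gaussian tasks).** *Task $\tau\le T$ has classes $\mathcal N(\mu_\tau,I_d)$ and $\mathcal N(-\mu_\tau,I_d)$. It provides $n_\tau=\lambda_\tau d$ labelled samples, and all samples are independent given the means.*

The signed average $\hat\mu_\tau\sim\mathcal N(\mu_\tau,I_d/n_\tau)$ of these samples is a sufficient statistic. We measure a trained score $x\mapsto w^\top x$ on task $\tau$ by the quotient

$$\rho_\tau(w)=\frac{(\mathbb E\,w^\top\mu_\tau)^2}{\mathbb E\|w\|^2}.\tag{1}$$

### 3.2 SPCA-based continual learning and its transfer matrix

After $t$ tasks, OSCL takes $w=\sum_{k\le t}\tilde y_k\sqrt{\lambda_k}\,\hat\mu_k$, with labels $\tilde y$ that maximize (1) for the task being tested. It also has a second label per task. Under Assumption 1 that label multiplies independent centered noise, so its optimal value is zero.

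Let $\rho_\tau^{[t]}$ be the maximum of (1). The theoretical error of Yang et al. (2023), which is the limit as $d\to\infty$ with $T$ fixed, is $\epsilon_\tau^{[t]}=Q\big((\rho_\tau^{[t]})^{1/2}\big)$.

Put $\Gamma_t=[\sqrt{\lambda_k\lambda_l}\,\mu_k^\top\mu_l]_{k,l\le t}$. Then $\lambda_\tau\rho_\tau(w)=(\tilde y^\top\Gamma_te_\tau)^2/\tilde y^\top(I+\Gamma_t)\tilde y$, whose maximum is $[\Gamma_t(I+\Gamma_t)^{-1}\Gamma_t]_{\tau\tau}$. A learner that knew $\mu_\tau$ would reach $\rho=\|\mu_\tau\|^2$. We call the normalized gap the *deficit*:

$$D_\tau^{[t]}:=\lambda_\tau\big(\|\mu_\tau\|^2-\rho_\tau^{[t]}\big)=1-[(I+\Gamma_t)^{-1}]_{\tau\tau}\in[0,1).\tag{2}$$

The *transfer matrix* is the lower triangular matrix $B$ with

$$B_{t\tau}=\lambda_\tau\big(\rho_\tau^{[t]}-\rho_\tau^{[t-1]}\big)=D_\tau^{[t-1]}-D_\tau^{[t]}\quad(\tau<t),\qquad B_{tt}=1-D_t^{[t]}.\tag{3}$$

Thus $B_{t\tau}$ is what task $t$ gives back to task $\tau$. The no-forgetting theorem says that $B_{t\tau}\ge0$.

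Let $\mathcal P_T$ be the set of nonnegative lower triangular $T\times T$ matrices whose row sums and column sums are all at most 1.

## 4 THEORETICAL ANALYSIS OF BACKWARD TRANSFER

### 4.1 The tables of OSCL

**Theorem 1 (On the possible tables).** *Under Assumption 1, fix $d\ge T$ and the sample sizes.*

*(i) An array $(\rho_\tau^{[t]})_{\tau\le t\le T}$ is produced by OSCL for some means if and only if*

$$\lambda_\tau\rho_\tau^{[t]}=[(R^\top R)^{-1}]_{\tau\tau}-2+\sum_{k=\tau}^tR_{k\tau}^2$$

*for a lower triangular $R$ with positive diagonal and $\|R\|\le1$. In that case $B=R\circ R\in\mathcal P_T$.*

*(ii) Every matrix in $\frac14\mathcal P_T$ with positive diagonal is the transfer matrix of OSCL for some means.*

*(iii) For each $b>1/4$, statement (ii) with $b$ in place of $1/4$ fails for some $T$.*

**Proof-sketch.** $R$ is the inverse Cholesky factor of $I+\Gamma_T$. Realizing a given $B$ amounts to choosing signs for the entries $\sqrt{B_{t\tau}}$ so as to obtain a contraction. Interlacing polynomials provide the signs, and trees are the worst case. See Appendix A.

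The row constraint can be written

$$\sum_{\tau<t}B_{t\tau}\le D_t^{[t]}<1.\tag{4}$$

However many samples a new task brings, it gives back at most the deficit that it is left with itself. A task that the past already predicts well has little to return.

The error depends on the margin $\sqrt\rho$, which for hard tasks moves much more than $\rho$ does. The margins obey a budget of their own.

**Theorem 2 (On the margins).** *Let $\varphi=(1+\sqrt5)/2$. Under Assumption 1, for every $t\ge2$ and all sample sizes,*

$$\sup_{\mu_1,\dots,\mu_t}\ \sum_{\tau<t}\lambda_\tau\Big(\sqrt{\rho_\tau^{[t]}}-\sqrt{\rho_\tau^{[t-1]}}\Big)^2=\varphi^{-5}.$$

The proof is in Appendix B.

### 4.2 On the extension to optimal learners

The budget might be an artifact of combining means linearly. To test this, let $(\mu_1,\dots,\mu_T)$ follow a known prior with finite second moments. We maximize (1) over *all* functions $w$ of the first $t$ training sets, with the expectations now including the prior.

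By the Cauchy–Schwarz inequality, the posterior mean of $\mu_\tau$ is optimal. Put

$$\theta_\tau=\sqrt{n_\tau}\,\mu_\tau,\qquad y_\tau=\sqrt{n_\tau}\,\hat\mu_\tau=\theta_\tau+z_\tau,\qquad z_\tau\sim\mathcal N(0,I_d).$$

The deficit becomes

$$D_\tau^{[t]}=\lambda_\tau\big(\mathbb E\|\mu_\tau\|^2-\rho_\tau^{[t]}\big)=\frac1d\,\mathbb E\big\|\theta_\tau-\mathbb E[\theta_\tau\mid y_1,\dots,y_t]\big\|^2,\tag{5}$$

and (3) defines the transfer matrix of the prior. If the $d$ rows of the matrix $[\theta_1,\dots,\theta_T]$ are independent $\mathcal N(0,\Gamma_T)$ vectors, then (5) equals (2). So the transfer matrices of OSCL are a special case.

**Theorem 3 (On log-concave priors).** *Under Assumption 1, for every $d$ and all sample sizes, the transfer matrix of a log-concave prior lies in $\mathcal P_T$. Conversely, as $d$ varies, the transfer matrices of Gaussian priors are dense in $\mathcal P_T$.*

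**Proof-sketch.** Reveal the new task gradually. Log-concavity makes the derivative of the total deficit nonnegative. See Appendix C.

### 4.3 On arbitrary priors

Without log-concavity, a new task can supply the missing clue that resolves all old tasks at once. The next theorem measures exactly how far this can go.

Fix $s>0$. Let $\beta(t,d)$ be the supremum of $\sum_{\tau<t}B_{t\tau}$ over all priors such that $\lambda_\tau\|\mu_\tau\|^2\le s$ almost surely for every $\tau\le t$. Set

$$\alpha=\frac s{1+s},\qquad \mathsf C=\frac12\log(1+s),\qquad \mathsf V=\frac{s(s+2)}{2(1+s)^2}.$$

Here $\alpha$ bounds the deficit of any one task. The constants $\mathsf C$ and $\mathsf V$ are the capacity and the dispersion of the Gaussian channel at signal-to-noise ratio $s$.

**Theorem 4 (On the largest backward transfer).** *Under Assumption 1, as $d\to\infty$ and uniformly in $t\ge2$,*

$$\beta(t,d)=(1+o(1))\,\alpha\,(t-1)\left[1-2Q\left(\frac{\mathsf C}2\sqrt{\frac d{(t-1)\mathsf V}}\right)\right].$$

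**Proof-sketch.** Gaussian integration by parts writes the gain as a covariance. One factor is the information carried by the new task, which essentially lies in $[0,d\mathsf C]$. The other is a statistic of the noise in the old tasks, with fluctuations of order $\sqrt{td}$. Choosing the best statistic and localizing gives the upper bound. A prior supported on a random codebook attains it. See Appendix D.

For $t\ll d$ the theorem gives $\beta\sim\alpha(t-1)$, so one task can erase the entire deficit of the past. For $t\gg d$ it gives

$$\beta(t,d)\sim\frac{\log(1+s)}2\sqrt{\frac{s\,t\,d}{\pi(s+2)}},$$

so the gain per old task vanishes under every such prior. At the crossover $t-1=d$, with $s=1$, the bracket is about $0.22$.

**Remark 1 (Several classes and covariances).** The proof of the budget in Theorem 3 does not depend on the dimension of the blocks $\theta_\tau$. It therefore covers $m$ free class means per task with known invertible covariances: whiten each class and replace $d$ by $md$.

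OSCL itself does not whiten, and Theorem 1 needs isotropy. With a common covariance $\Sigma$, the denominator of (1) becomes $\mathbb E\,w^\top\Sigma w$. Suppose that all old tasks share a mean $\mu$ that is not an eigenvector of $\Sigma$. A new task whose mean is a large multiple of $\Sigma^{-1}\mu$ then lifts each of them from at most $\|\mu\|^4/\mu^\top\Sigma\mu$ to nearly $\mu^\top\Sigma^{-1}\mu$.

## 5 APPLICATIONS

### 5.1 On the average forgetting

Since errors never increase, the average forgetting used by Yang et al. (2023) satisfies

$$-F_t=\frac1{t-1}\sum_{\tau<t}\big(\epsilon_\tau^{[t-1]}-\epsilon_\tau^{[t]}\big).$$

Their theorem gives $F_t\le0$. We obtain the bound on the other side.

**Corollary 1.** *Under Assumption 1, let $d/n_\tau=c$ for all $\tau<t$. For any new task, OSCL satisfies*

$$-F_t\le\varphi^{-5/2}\sqrt{\frac c{2\pi(t-1)}}<0.12\sqrt{\frac c{t-1}}.$$

*If moreover $\rho_\tau^{[t-1]}\ge\rho_0>0$ for all $\tau<t$, then*

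$$-F_t\le\frac{e^{-\rho_0/2}}{2\sqrt{2\pi\rho_0}}\cdot\frac c{t-1}.$$

*Both bounds are attained up to a factor $1+o(1)$ as $t\to\infty$.*

### 5.2 Comparison with reported values

The following values of $(t-1)|F_t|$ are computed from Table 1 of Yang et al. (2023).

| $t$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| Permuted MNIST | 1.02 | 1.83 | 1.42 | 1.97 | 0.75 | 1.63 | 1.44 | 1.19 | 1.99 |
| Rotated MNIST | 1.63 | 3.68 | 1.98 | 1.92 | 2.22 | 1.98 | 0.77 | 1.75 | 1.16 |

Neither row grows in proportion to the number of old tasks, in line with the second bound of Corollary 1. These data sets do not satisfy Assumption 1, so the comparison is only qualitative.

## 6 CONCLUDING REMARKS

For OSCL on isotropic tasks, and for optimal learners with log-concave priors, backward transfer comes from a fixed budget. An average gain that fades along a task stream is then unavoidable, and the total gain is the more informative number to report. Other priors can exceed the budget, by exactly the amount given in Theorem 4.

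Theorems 3 and 4 concern the quotient (1), or equivalently the error in estimating the means. For a general prior this quotient does not determine the misclassification probability. We leave the corresponding extremal problem for that probability open.

## REFERENCES

A. Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

D. Calandriello, A. Lazaric and M. Valko. Distributed adaptive sampling for kernel matrix approximation. *AISTATS*, 2017.

A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor and S. Shamai. On the minimum mean p-th error in Gaussian noise channels and its applications. *IEEE Trans. Inf. Theory*, 64, 2018.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

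M. Fujisaki, G. Kallianpur and H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.*, 9, 1972.

O. Heilmann and E. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 25, 1972.

S. Lin, L. Yang, D. Fan and J. Zhang. Beyond not-forgetting: continual learning with backward knowledge transfer. *NeurIPS*, 2022.

S. Lin, P. Ju, Y. Liang and N. Shroff. Theory on forgetting and generalization of continual learning. *ICML*, 2023.

D. Lopez-Paz and M. Ranzato. Gradient episodic memory for continual learning. *NeurIPS*, 2017.

A. Marcus, D. Spielman and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 182, 2015a.

A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015b.

N. Merhav, D. Guo and S. Shamai. Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. *IEEE Trans. Inf. Theory*, 56, 2010.

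M.-T. Nguyen and R. Couillet. Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture. *AISTATS*, 2023.

Y. Polyanskiy, H. V. Poor and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 56, 2010.

M. Tiomoko, R. Couillet and F. Pascal. PCA-based multi task learning: a random matrix approach. arXiv:2111.00924, 2021.

Z. Wang, Z. Wu, Y. Li, B. Liu, G. Li and Y. Wang. Continual learning of achieving forgetting-free and positive knowledge transfer. arXiv:2601.05623, 2026.

A. Xu and M. Raginsky. Minimum excess risk in Bayesian learning. *IEEE Trans. Inf. Theory*, 68, 2022.

C. Yang, M. Tiomoko and Z. Wang. Optimizing SPCA-based continual learning: a theoretical approach. *ICLR*, 2023.

---

## APPENDIX

**Abstract.** Section A proves Theorem 1. Section B proves Theorem 2 and Corollary 1. Section C proves Theorem 3. Section D proves Theorem 4, with the upper bound in D.1 and the matching construction in D.2 and D.3.

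## A DERIVATION OF THE POSSIBLE TABLES

### A.1 The exact description

Write $I+\Gamma_T=LL^\top$, with $L$ lower triangular with positive diagonal, and put $R=L^{-1}$. By triangularity, the leading $t\times t$ block $R_t$ of $R$ satisfies $(I+\Gamma_t)^{-1}=R_t^\top R_t$. So (2) gives

$$D_\tau^{[t]}=1-\sum_{k=\tau}^tR_{k\tau}^2.$$

Since $\lambda_\tau\|\mu_\tau\|^2=[(R^\top R)^{-1}]_{\tau\tau}-1$, this yields the formula in (i) and $B=R\circ R$.

The condition $\Gamma_T\succeq0$ is equivalent to $\|R\|\le1$. Conversely, for any $R$ as in (i), the matrix $(R^\top R)^{-1}-I$ is positive semidefinite. It is therefore the Gram matrix of $T$ vectors $\sqrt{\lambda_\tau}\mu_\tau$ in $\mathbb R^d$.

The rows and columns of a contraction have norm at most 1, so $B\in\mathcal P_T$.

### A.2 Choice of the signs

We use the following result.

**Fact (Marcus et al., 2015b).** *Let $v_1,\dots,v_m$ be independent, finitely supported random vectors. Then $\mathbb E\det(xI-\sum v_iv_i^\top)$ has only real roots. For some outcome, the largest eigenvalue of $\sum v_iv_i^\top$ is at most the largest of these roots.*

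Let $B\in\frac14\mathcal P_T$ have positive diagonal. Form the bipartite graph on its rows and columns, with weight $\sqrt{B_{t\tau}}$ between row $t$ and column $\tau$. Denote the weights by $w_{ij}$. Then $\sum_jw_{ij}^2\le1/4$ at every vertex $i$.

Give the edges independent uniform signs $\sigma_{ij}$, and let $A$ be the signed weighted adjacency matrix. Apply the Fact to the vectors $\sqrt{w_{ij}}(e_i+\sigma_{ij}e_j)$, together with deterministic multiples of the $e_i$ that make the diagonal of the sum constant. After subtracting this constant, we find a signing for which $\lambda_{\max}(A)$ is at most the largest root of $\mathbb E\det(xI-A)$.

We bound this root as in Heilmann & Lieb (1972). For a vertex set $S$, let $p_S(x)=\mathbb E\det(xI-A_{S,S})$, with $p_\emptyset=1$. Only involutions contribute to the expected determinant. Hence, for $i\in S$,

$$p_S=x\,p_{S\setminus i}-\sum_{j\in S\setminus i}w_{ij}^2\,p_{S\setminus\{i,j\}}.$$

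For $x\ge1$, induction on $|S|$ gives $p_S\ge p_{S\setminus i}/2>0$. Indeed, the induction hypothesis bounds the sum by $\frac14\cdot2p_{S\setminus i}$. So all roots are below 1.

The largest eigenvalue of $A$ is the norm of its off-diagonal block $R$. Thus $R\circ R=B$ and $\|R\|\le1$. Flipping the signs of rows makes the diagonal of $R$ positive, and (ii) follows from (i).

### A.3 Optimality of the factor 4

Let $1/4<b'<b$. Take the complete $k$-ary tree with $h$ levels. Identify its vertices with tasks, listing the even levels before the odd ones. Put $B_{t\tau}=b'/(k+1)$ when $\tau<t$ are adjacent, put $B_{tt}=b-b'$, and set all other entries to zero. Then $B\in b\mathcal P_T$.

Suppose that $R\circ R=B$. The block of $R$ with odd-level rows and even-level columns is $\sqrt{b'/(k+1)}$ times a signed biadjacency matrix of the tree. On a tree, flipping rows and columns removes all signs.

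On vectors that are constant on each level, the adjacency matrix of the tree acts as $\sqrt k$ times that of a path with $h$ vertices. Hence

$$\|R\|\ge2\sqrt{\frac{b'k}{k+1}}\,\cos\frac\pi{h+1}.$$

This exceeds 1 for large $k$ and $h$, which proves (iii). ∎

## B DERIVATION OF THE MARGIN BOUND

### B.1 Proof of Theorem 2

**Reduction to an integral.** Put $S=\Gamma_{t-1}(I+\Gamma_{t-1})^{-1}$, $H=\Gamma_{t-1}-S$ and $r=(R_{t\tau})_{\tau<t}$. The leading $(t-1)\times(t-1)$ block of $I-R_t^\top R_t\succeq0$ is $S-rr^\top$. Hence $rr^\top\preceq S$.

With $H'=H+rr^\top$, we have

$$\lambda_\tau\rho_\tau^{[t-1]}=\|H^{1/2}e_\tau\|^2,\qquad\lambda_\tau\rho_\tau^{[t]}=\|H'^{1/2}e_\tau\|^2.$$

By the triangle inequality, the sum in the theorem is at most the squared Frobenius norm of $H'^{1/2}-H^{1/2}$. This matrix is positive semidefinite, because the square root is operator monotone. The sum is therefore at most $\Delta^2$, where

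$$\Delta=\operatorname{tr}\big(H'^{1/2}-H^{1/2}\big)=\frac1\pi\int_0^\infty\log\big(1+r^\top(H+x^2I)^{-1}r\big)\,dx.$$

The second equality follows from the matrix determinant lemma and the identity $\int_0^\infty\log\frac{x^2+b^2}{x^2+a^2}\,dx=\pi(b-a)$ for $a,b\ge0$.

**Bounding the integral.** Work in an eigenbasis of $\Gamma_{t-1}$, with eigenvalues $u_i$. Define

$$g(u)=\frac u{1+u},\qquad h(u)=\frac{u^2}{1+u},\qquad f_u(x)=\frac{x^2+u}{x^2+h(u)}.$$

The eigenvalues of $S$ and $H$ are $g(u_i)$ and $h(u_i)$. The condition $rr^\top\preceq S$ gives $r_i^2=p_i\,g(u_i)$, with $p_i\ge0$ and $\sum p_i\le1$. Assign the remaining weight to $u_0=0$, for which $f_0=1$. The argument of the logarithm is then $\sum_ip_if_{u_i}(x)$.

Let $v=1/\varphi$, so that $v(1+v)=1$. Concavity of the logarithm gives

$$\log\sum_ip_if_{u_i}\le\log f_v+\sum_ip_i\Big(\frac{f_{u_i}}{f_v}-1\Big).$$

For $u>0$,

$$\int_0^\infty\Big(\frac{f_u}{f_v}-1\Big)dx=\int_0^\infty\frac{(g(u)-g(v))(x^2-uv)}{(x^2+h(u))(x^2+v)}\,dx=\frac{\pi\,(g(u)-g(v))\big(1-\sqrt{v(1+u)}\big)}{2\big(\sqrt{h(u)}+\sqrt v\big)}.$$

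The two factors in the last numerator change sign at $u=v$, in opposite directions. So the integral is nonpositive. It is also nonpositive for $u=0$, since $f_v\ge1$. Therefore

$$\Delta\le\frac1\pi\int_0^\infty\log f_v\,dx=\sqrt v-\sqrt{h(v)}=\varphi^{-1/2}-\varphi^{-3/2}=\varphi^{-5/2}.$$

**Sharpness.** Let all old means equal $\mu$, and put $u=\|\mu\|^2\sum_{\tau<t}\lambda_\tau$. Take $\mu_t=K\mu$ and let $K\to\infty$. By (2),

$$\rho_\tau^{[t-1]}=\|\mu\|^2g(u),\qquad\rho_\tau^{[t]}\to\|\mu\|^2.\tag{6}$$

The sum in the theorem tends to $(\sqrt u-\sqrt{h(u)})^2$, which equals $\varphi^{-5}$ at $u=v$. ∎

### B.2 Proof of Corollary 1

The first bound follows from $|Q'|\le(2\pi)^{-1/2}$, the Cauchy–Schwarz inequality and Theorem 2. In example (6) with $u=v$, all old tasks have the same margins, and these tend to 0 as $t\to\infty$. Each step is then asymptotically an equality.

The second bound follows from (4), because $-\frac d{d\rho}Q(\sqrt\rho)=e^{-\rho/2}/(2\sqrt{2\pi\rho})$ is decreasing. For sharpness, choose $\mu$ in (6) so that $\rho_\tau^{[t-1]}=\rho_0$. Then $u\to\infty$ as $t\to\infty$, and each $\rho_\tau$ increases by $c\,g(u)/(t-1)\sim c/(t-1)$. ∎

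## C ON LOG-CONCAVE PRIORS

**Nonnegativity and columns.** Conditioning reduces the MMSE, and estimating $\theta_\tau$ by $y_\tau$ shows that $D_\tau^{[t]}\le1$. So $B$ is nonnegative. Column $\tau$ sums to $1-D_\tau^{[T]}\le1$.

**Rows.** Row $t$ sums to at most 1 exactly when

$$\sum_{\tau<t}D_\tau^{[t-1]}\le\sum_{\tau\le t}D_\tau^{[t]}.\tag{7}$$

Stack $\theta_1,\dots,\theta_t$ into a log-concave vector in $\mathbb R^{td}$, and let $P$ be the projection onto the last block. For $\gamma\in[0,1]$, observe $y_1,\dots,y_{t-1}$ and $\gamma\theta_t+W_\gamma$, where $W$ is an independent Brownian motion. Let $S_\gamma$ be the posterior covariance of the stacked vector.

All moments are finite. By the filtering equation (Fujisaki et al., 1972), the posterior mean is a martingale with quadratic covariation $S_\gamma PS_\gamma\,d\gamma$. Hence

$$\mathbb ES_\gamma=\mathbb ES_0-\int_0^\gamma\mathbb E[S_uPS_u]\,du.$$

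Put $\Lambda_\gamma=I-P+\gamma P$. The posterior is the log-concave prior reweighted by $\exp(-\frac12x^\top\Lambda_\gamma x+\text{a linear term})$. For $\gamma>0$, the Brascamp–Lieb inequality says that such a measure has covariance $S_\gamma\preceq\Lambda_\gamma^{-1}$. Consequently $S_\gamma\Lambda_\gamma S_\gamma\preceq S_\gamma$. For almost every $\gamma$ we get

$$\frac d{d\gamma}\,\mathbb E\operatorname{tr}(\Lambda_\gamma S_\gamma)=\mathbb E\operatorname{tr}\big(P(S_\gamma-S_\gamma\Lambda_\gamma S_\gamma)\big)\ge0.$$

At $\gamma=0$ and $\gamma=1$, the quantity $\mathbb E\operatorname{tr}(\Lambda_\gamma S_\gamma)/d$ equals the left and right sides of (7). This proves (7).

**Density.** $\mathcal P_T$ is a face of the polytope of doubly substochastic matrices. By Birkhoff's theorem, it is the convex hull of the lower triangular partial permutation matrices $\Pi$. Each such $\Pi$ is the limit of $R\circ R$ as $\varepsilon\to0$, where $R=(\Pi+\varepsilon I)/(1+\varepsilon)$ is a contraction with positive diagonal.

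Take contractions $R^{(1)},\dots,R^{(d)}$ of this form. Let the rows of $[\theta_1,\dots,\theta_T]$ be independent and Gaussian, with row $i$ of covariance $(R^{(i)\top}R^{(i)})^{-1}-I$. By (5) and Section A.1, this prior has transfer matrix $\frac1d\sum_iR^{(i)}\circ R^{(i)}$. Such averages are dense in $\mathcal P_T$. ∎

## D ON ARBITRARY PRIORS

The constraint on the prior reads $\|\theta_\tau\|^2\le sd$. Put

$$N=(t-1)d,\qquad a=\frac{d\mathsf C}{\sqrt{N\mathsf V}},\qquad\Psi(a)=1-2Q(a/2).$$

We must show that $d\,\beta(t,d)\sim\alpha N\Psi(a)$. To get uniformity in $t$, it suffices to treat sequences $(t,d)$ with $d\to\infty$ and $a\to a_\infty\in[0,\infty]$. Note that $\Psi(a)\sim a/\sqrt{2\pi}$ as $a\to0$.

We write $O_2(x)$ for a random variable whose $L^2$ norm is $O(x)$. Implied constants never depend on $t$, $d$ or the prior.

Let $q$ be the density of $\mathcal N(0,(1+s)I_d)$. For $u,z\in\mathbb R^d$, a direct computation gives

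$$\log\frac{\phi(z)}{q(u+z)}=d\mathsf C+\frac{\|u\|^2-sd+2\langle u,z\rangle-s(\|z\|^2-d)}{2(1+s)}.\tag{8}$$

### D.1 The upper bound

Stack the old tasks as $y=\theta+z\in\mathbb R^N$. Let $m_0,S_0$ be the mean and covariance of $\theta$ given $y$. Let $m_1,S_1$ be those given $(y,y_t)$. The quantity to bound is

$$G=d\sum_{\tau<t}B_{t\tau}=\mathbb E\operatorname{tr}(S_0-S_1).$$

Define the information density of the new task,

$$\imath=\log\frac{\phi(y_t-\theta_t)}{p(y_t\mid y)}.$$

All derivatives below are taken in $z$, with $(\theta,\theta_t,z_t)$ fixed. We have $\nabla_y\log p(y)=m_0-y$ and $\nabla_y\log p(y,y_t)=m_1-y$. Hence

$$\nabla\imath=m_0-m_1,\qquad\nabla^2\imath=S_0-S_1.$$

Both are bounded, with $\|\nabla\imath\|\le2\sqrt{sN}$, which justifies the Gaussian integrations by parts below. The first of these gives

$$G=\mathbb E\langle z,\nabla\imath\rangle.\tag{9}$$

**Lemma 1.**

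*(a) $\imath=\imath_0+O_2(\sqrt d)$, where $0\le\imath_0\le d\mathsf C$.*

*(b) $\mathbb E\operatorname{tr}S_0\le\alpha N$ and $\mathbb E(\operatorname{tr}S_0-\alpha N)_+=O(\sqrt N)$.*

*(c) $\langle y,\nabla\imath\rangle=O_2(\sqrt N)$.*

*Proof.* (a) Let $\imath_0$ be $\imath$ clipped to $[0,d\mathsf C]$. If $\mathbb Ee^X=1$, then $X_+=O_2(1)$ by Markov's inequality. Taking $X=-\imath$ controls the part of $\imath$ below 0. For the part above $d\mathsf C$, write

$$\imath=\log\frac{\phi(z_t)}{q(y_t)}+\log\frac{q(y_t)}{p(y_t\mid y)}.$$

By (8), the first term is at most $d\mathsf C+O_2(\sqrt d)$. The exponential of the second term has mean 1.

(b) We have $\operatorname{tr}S_0\le\mathbb E[\|\theta-\alpha y\|^2\mid y]$. Given $\theta$, the variable $\|\theta-\alpha y\|^2$ has mean $(1-\alpha)^2\|\theta\|^2+\alpha^2N\le\alpha N$ and variance $O(N)$. Both claims follow, the second by Jensen's inequality.

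(c) Since $\theta=y-z$,

$$\langle y,m_0-m_1\rangle=\mathbb E[\langle y,z\rangle\mid y,y_t]-\mathbb E[\langle y,z\rangle\mid y].$$

Its second moment is at most $\operatorname{Var}\langle y,z\rangle\le(s+2)N$. ∎

**Choice of the statistic.** By (c), we may subtract a fixed multiple of $y$ from $z$ in (9) at a cost $O(\sqrt N)$. Put $\kappa=s/(s+2)$ and

$$v=z-(1-\kappa)y=\kappa z-(1-\kappa)\theta,$$

$$\sigma^2=2\kappa^2N+(1-\kappa)^2\|\theta\|^2,\qquad\xi=\frac{\langle v,z\rangle-\kappa N}\sigma.$$

Then $2\kappa^2N\le\sigma^2\le2\kappa N$. Given $\theta$, the variable $\xi$ has mean 0 and variance 1. It converges to $\mathcal N(0,1)$ uniformly in $\theta$: rotate $\theta$ to a multiple of the all-ones vector and apply the Berry–Esseen theorem.

We have $\nabla\xi=(2\kappa z-(1-\kappa)\theta)/\sigma$, so $\|\nabla\xi\|=O_2(1)$ and

$$\langle v,\nabla\xi\rangle=\frac{2\kappa^2\|z\|^2+(1-\kappa)^2\|\theta\|^2-3\kappa(1-\kappa)\langle\theta,z\rangle}\sigma=\sigma+O_2(1).\tag{10}$$

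**Localization.** Fix $b\ge0$ and let $\eta(x)=\min\{1,e^{(x^2-b^2)/2}\}$. This function is Lipschitz, and almost everywhere

$$x\eta(x)-\eta'(x)=x\,\mathbf 1_{|x|>b}.$$

By (9) and Lemma 1(c),

$$G=\mathbb E\big[(1-\eta(\xi))\langle z,\nabla\imath\rangle\big]+\mathbb E\big[\eta(\xi)\langle v,\nabla\imath\rangle\big]+O(\sqrt N).$$

Integrating by parts and using Lemma 1(b), the first term equals

$$\mathbb E\big[(1-\eta(\xi))\operatorname{tr}(S_0-S_1)\big]-\mathbb E\big[\eta'(\xi)\langle\nabla\xi,\nabla\imath\rangle\big]\le\alpha N\,\mathbb E[1-\eta(\xi)]+O(\sqrt N).$$

For the second term, integrate by parts in the other direction:

$$\mathbb E\langle F,\nabla\imath\rangle=\mathbb E\big[\imath\,(\langle F,z\rangle-\operatorname{div}F)\big],\qquad F=\eta(\xi)v.$$

Since $\operatorname{div}v=\kappa N$, equation (10) gives

$$\langle F,z\rangle-\operatorname{div}F=\sigma\xi\,\eta(\xi)-\eta'(\xi)\langle v,\nabla\xi\rangle=\sigma\xi\,\mathbf 1_{|\xi|>b}+O_2(1).$$

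By Lemma 1(a) and $d\le N$, the second term is at most

$$d\mathsf C\sqrt{2\kappa N}\;\mathbb E[\xi\mathbf 1_{\xi>b}]+O(\sqrt{Nd}).$$

Finally, $2\kappa=\alpha^2/\mathsf V$, so $d\mathsf C\sqrt{2\kappa N}=\alpha Na$. Altogether,

$$\frac G{\alpha N}\le\mathbb E[1-\eta(\xi)]+a\,\mathbb E[\xi\mathbf 1_{\xi>b}]+O\Big(\frac a{\sqrt d}\Big).\tag{11}$$

**Conclusion.** There are three cases.

- If $0<a_\infty<\infty$, take $b=a_\infty/2$. The right side of (11) tends to $\int_{-b}^b(\phi(x)-\phi(b))\,dx+2b\phi(b)=\Psi(a_\infty)$.
- If $a_\infty=0$, take $b=0$, so that $\eta\equiv1$. The right side is $(1+o(1))\,a/\sqrt{2\pi}$.
- If $a_\infty=\infty$, then $\Psi(a)\to1$, and Lemma 1(b) gives $G\le\alpha N$.

In each case $G\le(1+o(1))\,\alpha N\Psi(a)$, uniformly over priors.

### D.2 A single spherical task

Let $u$ have the uniform law $\nu$ on the sphere of radius $\sqrt{sd}$ in $\mathbb R^d$. Let $y=u+z$ with $z\sim\mathcal N(0,I_d)$, and let $\bar q$ be the density of $y$. Put

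$$\jmath(u,y)=\log\frac{\phi(y-u)}{\bar q(y)},\qquad\mathcal I=\mathbb E\,\jmath(u,y).$$

**Lemma 2.** *As $d\to\infty$:*

*(a) $\mathcal I=d\mathsf C+O(\log d)$. A sum of $\ell$ independent copies of $\jmath-\mathcal I$, divided by $\sqrt{\ell d\mathsf V}$, converges in law to $\mathcal N(0,1)$, uniformly in $\ell\ge1$.*

*(b) If $u'$ is a conditionally independent copy of $u$ given $y$, then $\mathbb E(2\alpha d-\|u-u'\|^2)_+=o(d)$.*

*Proof.* (a) For $\omega$ uniform on the unit sphere, the function $\psi_y(r)=\mathbb E\cosh(r\langle\omega,y\rangle)$ is nondecreasing in $r\ge0$. We have

$$\bar q(y)=\phi(y)\,e^{-sd/2}\,\psi_y(\sqrt{sd}),\qquad q(y)=\phi(y)\,\mathbb E\big[e^{-r^2/2}\psi_y(r)\big],\quad r^2\sim s\chi^2_d.$$

Restrict the last expectation to $sd\le r^2\le sd+2$, an event with probability of order $d^{-1/2}$. This shows that $\bar q/q=O(\sqrt d)$ everywhere. Also $\mathbb E[q(y)/\bar q(y)]=1$. Hence $\log(\bar q(y)/q(y))=O_2(\log d)$.

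So $\jmath$ differs from (8) by $O_2(\log d)$. By rotation invariance, the fraction in (8) is distributed as a sum of $d$ independent copies of

$$\frac{2\sqrt s\,\zeta-s(\zeta^2-1)}{2(1+s)},\qquad\zeta\sim\mathcal N(0,1).$$

This variable has mean 0 and variance $\mathsf V$. The $\ell$ centered remainders are independent and add up to $O_2(\sqrt\ell\log d)$, which is negligible. The central limit theorem now gives (a).

(b) The projections of $u$ and $u'$ on $y^\perp$ each have squared norm distributed as $sd-\langle u,y\rangle^2/\|y\|^2$, which is $(\alpha+o_{\mathbb P}(1))d$. Given $y$, the two projections are independent and rotation invariant in $y^\perp$. Their inner product therefore has second moment at most $(sd)^2/(d-1)$. Thus $\|u-u'\|^2\ge(2\alpha-o_{\mathbb P}(1))d$, and bounded convergence gives (b). ∎

### D.3 The lower bound

**The prior.** Take integers $\ell,k\ge1$, and let $M=\lceil e^{(\ell+k/2)\mathcal I}\rceil$. Draw a codebook of independent vectors $u_{j\tau}\sim\nu$, for $j\le M$ and $\tau\le\ell+k$. Given the codebook, set $\theta_\tau=u_{J\tau}$ with $J$ uniform on $\{1,\dots,M\}$. This prior satisfies the constraint.

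Let $x_j$ stack the first $\ell$ blocks of codeword $j$, and let $y$ stack $y_1,\dots,y_\ell$. Let $\mathcal E_i$ be the MMSE of $x_J$ after $\ell+i$ tasks, averaged over the codebook. Put

$$b=\frac{k\mathcal I}{2\sqrt{\ell d\mathsf V}},\qquad b'=\frac{k\mathcal I}{2\sqrt{(\ell+k)d\mathsf V}}.$$

We claim that, as $d\to\infty$ and uniformly in $\ell$ and $k$,

$$\mathcal E_0\ge\alpha\ell d\,\big(1-Q(b)-o(1)\big),\qquad\mathcal E_k\le\alpha\ell d\,\big(Q(b')+o(1)\big).\tag{12}$$

Fix $\delta\in(0,\alpha)$. It will tend to 0 after $d\to\infty$.

**Before the extra tasks.** The posterior of $J$ is proportional to $L_j=\exp\sum_{\tau\le\ell}\jmath(u_{j\tau},y_\tau)$. If $J'$ is drawn from this posterior, then $\mathcal E_0=\frac12\mathbb E\|x_J-x_{J'}\|^2$.

The average $\bar L=\frac1M\sum_jL_j$ is the density of $y$ given the codebook, relative to $\bar q^{\otimes\ell}$. Hence $\mathbb P(\bar L\le\delta)\le\delta$. Lemma 2(a) gives $\mathbb P(L_J>\delta^2M)=Q(b)+o(1)$. Outside these two events, $J$ has posterior weight at most $\delta$. Thus

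$$\mathbb P(J'=J)\le Q(b)+2\delta+o(1).$$

Call an index $j\ne J$ *close* if $\|x_j-x_J\|^2<2(\alpha-\delta)\ell d$. Given $(J,x_J,y)$, every other $x_j$ has law $\nu^{\otimes\ell}$. Weighting this law by $L_j$ gives the product of the posteriors of Lemma 2(b). That lemma and Markov's inequality give

$$\mathbb E\Big[\frac1M\sum_{j\text{ close}}L_j\Big]=o(1).$$

Splitting according to whether $\bar L\le\delta$, we see that $J'$ is close with probability at most $\delta+o(1)$. Therefore

$$\mathcal E_0\ge(\alpha-\delta)\,\ell d\,\big(1-Q(b)-3\delta-o(1)\big).$$

**After the extra tasks.** Define $L_j^+$ like $L_j$, using all $\ell+k$ tasks. Estimate $x_J$ by $x_j$ if $j$ is the only index with $L_j^+>M/\delta$, and by $\alpha y$ otherwise.

A wrong index has $\mathbb EL_j^+=1$, so some wrong index passes the threshold with probability at most $\delta$. By Lemma 2(a), the true index fails with probability $Q(b')+o(1)$. A wrong codeword costs at most $4s\ell d$, while $\|x_J-\alpha y\|^2=\alpha\ell d+O_2(\sqrt{\ell d})$. Therefore

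$$\mathcal E_k\le\ell d\,\big(\alpha Q(b')+(\alpha+4s)\delta+o(1)\big).$$

Letting $\delta\to0$ proves (12).

**Conclusion when $a_\infty>0$.** Take $\ell=t-1$ and $k=1$. Both $b$ and $b'$ tend to $a_\infty/2$. Indeed, $t\to\infty$ if $a_\infty$ is finite, and $b'\ge b/\sqrt2$ in any case. By (12), some codebook achieves

$$G\ge\mathcal E_0-\mathcal E_1\ge\alpha N\big(\Psi(a_\infty)-o(1)\big).$$

**Conclusion when $a_\infty=0$.** Fix $\varepsilon>0$, and take $k=\lceil\varepsilon/a\rceil$ and $\ell=t-k$. Since $at\to\infty$, we have $k/t\to0$, and both $b$ and $b'$ tend to $\varepsilon/2$. By (12), some $i\in\{1,\dots,k\}$ satisfies

$$\mathcal E_{i-1}-\mathcal E_i\ge\frac{\mathcal E_0-\mathcal E_k}k\ge(1-o(1))\,\alpha Na\,\frac{\Psi(\varepsilon)}\varepsilon.$$

Choose a codebook that achieves at least this drop. Keep its first $\ell+i$ tasks and place $k-i$ tasks with zero mean before them. The resulting stream has $t$ tasks. Since every $B_{t\tau}$ is nonnegative, its gain $G$ is at least this drop.

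As $\varepsilon\to0$ we have $\Psi(\varepsilon)/\varepsilon\to1/\sqrt{2\pi}$. Hence $d\,\beta(t,d)\ge(1-o(1))\,\alpha N\Psi(a)$, which completes the proof of Theorem 4. ∎
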